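\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bPibar}{\bar{\boldsymbol{\Pi}}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
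\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Distortion-Equivocation Function of Vector Gaussian Secure Source-Channel Coding\\ Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $p$-dimensional Gaussian source is sent over a multiple-input multiple-output (MIMO) Gaussian wiretap channel under power and mean square error constraints, and the eavesdropper has side information about the source. The source coding part, the channel coding part and the scalar case of this problem all have exact solutions. We prove that, when $p$ is part of the input, no algorithm approximates the optimal equivocation to within a constant, or to within any computable error that is $o(p)$. No computable block length suffices to reach such accuracy either. Both statements hold even if the eavesdropper's channel is degraded. The proof combines the theorem $\mathrm{MIP}^*=\mathrm{RE}$ with a new dimension-free extremal inequality. For a matched source and channel near the Shannon limit, this inequality bounds the leakage of every code to a weak eavesdropper by a quadratic function of one matrix. As a by-product, the optimal weighted distortion for broadcasting a vector Gaussian source over a two-receiver degraded MIMO channel is also not computable.
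\end{abstract}

\section{Introduction}

Many vector Gaussian problems in network information theory are solved in the same way. An extremal inequality shows that Gaussian auxiliary variables are optimal, and the fundamental limit becomes a finite-dimensional optimization of log-determinants. The MIMO broadcast channel \cite{WSS06,LV07,GN14} and the MIMO wiretap channel \cite{LS09} are standard examples. Xu and Chen \cite{XC21} derived several such inequalities from one monotone path. With it they also obtained the rate-distortion-equivocation function of vector Gaussian secure source coding, which had been found in part by Ekrem and Ulukus \cite{EU13}.

In secure source coding the description travels over a noiseless public link. Since the wiretap channel is solved too, it is natural to put the two together. An encoder maps a Gaussian source $S\in\mathbb{R}^p$ to a channel input $X\in\mathbb{R}^p$, and
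\begin{equation}
Y=X+N_Y,\qquad Z=X+N_Z,\qquad T=S+N_T. \label{eq:model}
\end{equation}
The legitimate decoder reconstructs the source from $Y$. The eavesdropper sees $Z$ and the side information $T$, and should learn as little as possible. For $p=1$, Villard, Piantanida and Shamai \cite{VPS14} found the exact tradeoff between distortion and equivocation by using hybrid digital-analog coding. One would therefore expect a log-determinant formula for every $p$.

We show that no formula which can be evaluated by an algorithm gives this tradeoff. More precisely, for instances with rational data and arbitrary dimension $p$, the optimal equivocation cannot be computed to within any computable error $f(p)=o(p)$. The block length that a code needs in order to come within $f(p)$ of the optimum has no computable bound. This is so even when $Z$ is degraded with respect to $Y$, and both the source and the legitimate channel have independent components.

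The mechanism is as follows. When source and channel are matched, uncoded transmission reaches the Shannon limit \cite{G65}. It still does so if a block of the source is first rotated by an orthogonal matrix $\bU$ that respects the matching. A weak eavesdropper learns least when her two observations are most redundant, and to second order the redundancy is a quadratic form in $\bU$. Such forms can express the winning conditions of a nonlocal game, with the block length playing the role of the dimension of the entangled state. The value of such games is uncomputable by the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY20}.

The main work is to show that digital, hybrid and stochastic encoders do essentially no better than rotations. The cross-covariance of $S$ and $X$ cannot serve as $\bU$, because an encoder can make it vanish by choosing a rotation at random from a small list. We use instead the \emph{posterior} cross-covariance at a random point of a monotone path. Averaging over many scales makes this matrix close to a contraction, uniformly in the block length.

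Several ingredients come from earlier work. The monotonicity along our path is a form of the Fisher information inequality used in \cite{XC21}, and also of the martingale property of the F\"ollmer drift \cite{L13,EM20}. Regularizing a posterior by a weak random observation is the pinning method \cite{M08,E20}. Encoding projections by linear relations among unitaries follows \cite{DJ11,MR20}. Undecidability of network coding was proved by Li \cite{Li23}, and uncomputability of capacity for Gaussian interference and relay networks in \cite{GNC27}. Those works encode the computation in a network with many terminals. Here there is one encoder, one decoder and one eavesdropper.

Section \ref{sec2} proves the extremal inequality. Section \ref{sec3} applies it to secure source-channel coding, and Section \ref{sec4} to source broadcasting. The appendices contain standard facts on the minimum mean square error (MMSE) and the reduction from games.

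\emph{Notation:} Logarithms are natural, $|x|$ is the Euclidean norm, and $\|\bM\|$ is the operator norm. For a $d\times d$ matrix we put
\[
\tau(\bM)=\frac{\tr\bM}{d},\qquad \|\bM\|_2=\tau(\bM^{\top}\bM)^{1/2},\qquad \|\bM\|_1=\tau\big((\bM^{\top}\bM)^{1/2}\big),
\]
so that $\|\bM\|_1\le\|\bM\|_2\le\|\bM\|$. The posterior covariance $\cov(\cdot|W)$ is a random matrix, not averaged over $W$. All constants hidden in $O(\cdot)$ are absolute.

\section{An Extremal Inequality Near the Shannon Limit}\label{sec2}

Let $0<c\le10^{-3}$ and $\beta=(\log(1/c))^{-1/4}$. Let $\bPi$, $\bA$, $\bB$ be symmetric $d\times d$ matrices with
\begin{equation}
\tfrac12\bI\preceq\bPi\preceq\tfrac34\bI,\qquad \tfrac12\bI\preceq\bA\preceq2\bI,\qquad \tfrac12\bI\preceq\bB\preceq2\bI,
\end{equation}
and put $\bPibar=\bI-\bPi$. Let $S\sim\mathcal{N}(0,\bI)$, and let $X\in\mathbb{R}^d$ be jointly distributed with $S$ in an arbitrary way. Define
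\begin{equation}
Y=\bPi^{1/2}X+\bPibar^{1/2}N_1,\qquad Z=(c\bB)^{1/2}X+N_2,\qquad T=(c\bA)^{1/2}S+N_3, \label{eq:norm}
\end{equation}
where $N_1,N_2,N_3$ are standard Gaussian, independent of each other and of $(S,X)$. Finally, let
\begin{equation}
L_0=\tfrac12\tau\big(\log(\bI+c\bA)\big)+\tfrac12\tau\big(\log(\bI+c\bB)\big). \label{eq:L0}
\end{equation}

\begin{theorem}\label{thm1}
Suppose that
\begin{equation}
\E|\bPi^{1/2}X|^2\le\tr\bPi,\qquad \E\big|\bPibar^{-1/2}(S-\E[S|Y])\big|^2\le(1+c^4)d. \label{eq:con}
\end{equation}
Then there is a random $d\times d$ matrix $\bU$ with $\|\bU\|\le1$ such that
\begin{align}
\E\|\bPi\bU-\bU\bPi\|_2^2&\le2\,\E\big[1-\|\bU\|_2^2\big]+O(\beta), \label{eq:comm}\\
\frac1dI(S;T,Z)&\ge L_0-\frac{c^2}{2}\Big(\E\,\tau(\bA\bU\bB\bU^{\top})+O(\beta)\Big), \label{eq:leak}\\
\frac1d\E\big|\bA^{1/2}(S-\E[S|Z])\big|^2&\ge\tau(\bA)-c\Big(\E\,\tau(\bA\bU\bB\bU^{\top})+O(\beta)\Big). \label{eq:dist}
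\end{align}
\end{theorem}

\begin{remark}\label{rem1}
Let $\bU$ be orthogonal and commute with $\bPi$, and take $X=\bU^{\top}S$. Then $\cov(X)=\bI$ and $\cov(S|Y)=\bI-\bU\bPi\bU^{\top}=\bPibar$, so \eqref{eq:con} holds even without the term $c^4$. By Taylor expansion, the left sides of \eqref{eq:leak} and \eqref{eq:dist} are
\begin{align}
\tfrac12\tau\big(\log(\bI+c\bA+c\bU\bB\bU^{\top})\big)&=L_0-\tfrac{c^2}{2}\tau(\bA\bU\bB\bU^{\top})+O(c^3), \label{eq:ach1}\\
\tau\big(\bA(\bI+c\bU\bB\bU^{\top})^{-1}\big)&=\tau(\bA)-c\,\tau(\bA\bU\bB\bU^{\top})+O(c^2). \label{eq:ach2}
\end{align}
Thus both bounds are attained by rotations, up to the error terms.
\end{remark}

\subsection{Weak Observations}

Put $C_0=-\frac12\log\det\bPibar$. The first constraint in \eqref{eq:con} gives $\E|Y|^2\le d$, and hence $I(X;Y)\le C_0$. The second gives $h(S|Y)\le\frac d2\log(2\pi e(1+c^4))-C_0$. Therefore
\begin{equation}
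C_0-\tfrac12c^4d\le I(S;Y)\le I(X;Y)\le C_0. \label{eq:shannon}
\end{equation}
Because these bounds nearly meet, an observation that carries little information cannot move the posterior covariances far.

\begin{lemma}\label{lem:weak}
Let $(S,X,W)$ be independent of $N_1$. If $I(S,X;W)\le\frac d2(\kappa-c^4)$ with $\kappa\le\frac14$, then
\begin{align}
\E\big|\E[X|W]\big|^2&\le2\kappa d, \label{eq:w1}\\
\E\|\cov(X|W)-\bI\|_1&\le6\sqrt\kappa, \label{eq:w2}\\
\E\|\cov(S|Y,W)-\bPibar\|_1&\le3\sqrt\kappa. \label{eq:w3}
\end{align}
\end{lemma}

\begin{IEEEproof}
We have $\cov(Y|W)=\bI+\bR$, where $\bR=\bPi^{1/2}(\cov(X|W)-\bI)\bPi^{1/2}$. By \eqref{eq:shannon},
\[
h(Y|W)\ge h(Y)-I(X;W)\ge\tfrac d2(\log(2\pi e)-\kappa).
\]
The maximum entropy bound and the power constraint now give
\begin{equation}
-\kappa\le\E\,\tau(\log(\bI+\bR))\le\E\,\tau(\bR)\le-\frac{1}{2d}\E\big|\E[X|W]\big|^2.
\end{equation}
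This proves \eqref{eq:w1}. Lemma \ref{lem:logdet} in Appendix \ref{appA} and $\bPi\succeq\frac12\bI$ give \eqref{eq:w2}.

Next write $\bPibar^{-1/2}\cov(S|Y,W)\bPibar^{-1/2}=\bI+\bR'$. By \eqref{eq:con}, $\E\,\tau(\bR')\le c^4\le\kappa$. Since $Y$ and $W$ are independent given $(S,X)$,
\[
I(S;Y,W)\le I(X;Y)+I(S,X;W)\le C_0+\tfrac12\kappa d.
\]
The maximum entropy bound then gives $\E\,\tau(\log(\bI+\bR'))\ge-\kappa$, and \eqref{eq:w3} follows from Lemma \ref{lem:logdet}.
\end{IEEEproof}

\subsection{Monotone Path Construction}

Let $S^G$ be standard Gaussian and independent of everything else. For $\bQ\succeq0$ and $0\le t\le c$, define
\begin{equation}
V_{\bQ}=\bQ S+\bQ^{1/2}S^G,\qquad Z_t=(t\bB)^{1/2}X+N_2.
\end{equation}
Then $Z_c=Z$, and $V_{c\bA}$ is statistically equivalent to $T$. Put
\[
\mu(\bQ,t)=\E\big[(\bI+\bQ)S-V_{\bQ}\,\big|\,V_{\bQ},Z_t\big].
\]
Since $\E[S|V_{\bQ}]=(\bI+\bQ)^{-1}V_{\bQ}$, the orthogonality principle gives
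\begin{equation}
\bTheta(\bQ,t)\triangleq\E[\mu\mu^{\top}]=(\bI+\bQ)\Big((\bI+\bQ)^{-1}-\E\cov(S|V_{\bQ},Z_t)\Big)(\bI+\bQ). \label{eq:theta}
\end{equation}

We claim that
\begin{equation}
\bTheta(\bQ,t)\preceq\bTheta(s\bI,t)\qquad\text{whenever } s>0 \text{ and } \bQ\preceq s\bI. \label{eq:mono}
\end{equation}
To see this, realize $V_{s\bI}$ as $V'=V_{\bQ}+(s\bI-\bQ)S+(s\bI-\bQ)^{1/2}N'$, with a fresh standard Gaussian $N'$. The vector $V_{\bQ}-\bQ V'/s$ is independent of $(S,V',Z_t)$. Hence $\mu(s\bI,t)$ does not change if $V_{\bQ}$ is added to the conditioning. Moreover,
\[
(1+s)S-V'=(\bI+\bQ)S-V_{\bQ}-(s\bI-\bQ)^{1/2}N'.
\]
It follows that $\E[\mu(s\bI,t)|V_{\bQ},Z_t]=\mu(\bQ,t)$, and Jensen's inequality proves \eqref{eq:mono}.

Define $g(s)=\tau(\bA\bTheta(s\bI,c))$. For every $s\ge2c$,
\begin{align}
I(T;Z)&=I(S;T)-I(S;T|Z)\nonumber\\
&\overset{(a)}{=}\frac12\int_0^c\tr\big(\bA(\bI+u\bA)^{-2}\bTheta(u\bA,c)\big)\,du
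\overset{(b)}{\le}\frac{cd}{2}\,g(s), \label{eq:g1}
\end{align}
where (a) uses Lemma \ref{lem:mmse} in Appendix \ref{appA} and \eqref{eq:theta}, and (b) uses $\bA(\bI+u\bA)^{-2}\preceq\bA$ and \eqref{eq:mono}. Taking $\bQ=0$ in \eqref{eq:theta} and \eqref{eq:mono} also gives
\begin{equation}
\frac1d\E\big|\bA^{1/2}(S-\E[S|Z])\big|^2\ge\tau(\bA)-g(s). \label{eq:g2}
\end{equation}
It is therefore enough to bound an average of $g(s)$.

\subsection{Derivative Evaluation}

Let $W_{s,t}=(V_{s\bI},Z_t)$, and write
\[
\cov\big((S,X)\,\big|\,W_{s,t}\big)=\begin{pmatrix}\bC_{SS}&\bC_{SX}\\ \bC_{SX}^{\top}&\bC_{XX}\end{pmatrix}.
\]
The power constraint gives $\E|\bB^{1/2}X|^2\le3d$, so
\begin{equation}
I(X;Z_t)\le\tfrac32cd,\qquad I(S,X;W_{s,t})\le\tfrac d2(s+3c). \label{eq:info}
\end{equation}
For $2c\le s\le2\sqrt c$, Lemma \ref{lem:weak} therefore applies to $W_{s,t}$ with $\kappa=3s$.

We use Lemma \ref{lem:mmse} three times. First, differentiating $\E\bC_{SS}$ in $t$ and using $\bTheta(s\bI,0)=0$,
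\begin{equation}
g(s)=(1+s)^2\int_0^c\E\,\tau\big(\bA\bC_{SX}\bB\bC_{SX}^{\top}\big)\,dt. \label{eq:d1}
\end{equation}

Second, fix $t$ and let $a(s)=\E\,\tau(\bC_{SS})$. Then $a'(s)=-\E\|\bC_{SS}\|_2^2$, and $\tau(\bTheta(s\bI,t))=(1+s)-(1+s)^2a(s)$. Hence, for almost every $s$,
\[
\frac{\partial}{\partial s}\tau\big(\bTheta(s\bI,t)\big)=\E\|(1+s)\bC_{SS}-\bI\|_2^2.
\]
By \eqref{eq:info},
\[
\tfrac d2\log(2\pi e\,a(1))\ge h(S|V_{\bI},Z_t)\ge\tfrac d2\log(\pi e)-\tfrac32cd,
\]
so $2a(1)\ge1-3c$. Consequently
\begin{equation}
\int_0^1\E\|(1+s)\bC_{SS}-\bI\|_2^2\,ds\le\tau\big(\bTheta(\bI,t)\big)=2-4a(1)\le6c. \label{eq:d2}
\end{equation}

Third, fix $s\in[2c,2\sqrt c]$ and differentiate $\E\bC_{XX}$ in $t$. Using $\bB\succeq\frac12\bI$ and \eqref{eq:w1},
\begin{equation}
\int_0^c\E\|\bC_{XX}\|_2^2\,dt\le2\int_0^c\E\,\tau(\bC_{XX}\bB\bC_{XX})\,dt\le\frac2d\E\big|\E[X|W_{s,c}]\big|^2\le12s. \label{eq:d3}
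\end{equation}

\subsection{Upper Bounds}

Now choose $s$ and $t$ at random, independently of each other and of all other variables. Let $t$ be uniform on $[0,c]$. Let $s$ have density $1/(\ell s)$ on $[2c,2\sqrt c]$, where $\ell=\frac12\log(1/c)=\frac12\beta^{-4}$. In this subsection $\E$ includes the average over $(s,t)$.

\subsubsection{Construction of $\bU$}
Take a singular value decomposition $\bC_{SX}=\sum_{i=1}^d\sigma_iu_iv_i^{\top}$, and define
\[
\bU=\sum_{i=1}^d\min(\sigma_i,1)\,u_iv_i^{\top},\qquad \bXi=\bC_{SX}-\bU.
\]
Let $a_i=(1+s)u_i^{\top}\bC_{SS}u_i$ and $b_i=v_i^{\top}\bC_{XX}v_i$. The posterior covariance is positive semi-definite, so $\sigma_i^2\le a_ib_i$. Therefore
\[
(\sigma_i-1)_+^2\le(a_ib_i-1)_+\le|a_i-1|\,b_i+|b_i-1|.
\]
Keeping only the diagonal of a matrix in an orthonormal basis increases neither $\|\cdot\|_1$ nor $\|\cdot\|_2$. Summing over $i$ thus gives
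\[
\|\bXi\|_2^2\le\|(1+s)\bC_{SS}-\bI\|_2\,\|\bC_{XX}\|_2+\|\bC_{XX}-\bI\|_1.
\]
Taking expectations,
\begin{align}
\E\|\bXi\|_2^2
&\overset{(a)}{\le}\Big(\E\big[s\|(1+s)\bC_{SS}-\bI\|_2^2\big]\Big)^{1/2}\Big(\E\big[s^{-1}\|\bC_{XX}\|_2^2\big]\Big)^{1/2}+O(c^{1/4})\nonumber\\
&\overset{(b)}{\le}\Big(\frac{6c}{\ell}\cdot\frac{12}{c}\Big)^{1/2}+O(c^{1/4})=O(\beta^2), \label{eq:xi}
\end{align}
where
\begin{enumerate}
\item[(a)] uses the Cauchy--Schwarz inequality and \eqref{eq:w2};
\item[(b)] uses \eqref{eq:d2} for each $t$ and \eqref{eq:d3} for each $s$.
\end{enumerate}
We average \eqref{eq:d1} over $s$ and substitute $\bC_{SX}=\bU+\bXi$. Since $(1+s)^2=1+O(\sqrt c)$, we obtain
\begin{equation}
\E\,g(s)\le c\Big(\E\,\tau(\bA\bU\bB\bU^{\top})+O(\beta)\Big). \label{eq:gbound}
\end{equation}
Together with \eqref{eq:g2}, this proves \eqref{eq:dist}.

\subsubsection{Proof of \eqref{eq:comm}}
For fixed $(s,t)$, the matrix $\bU$ is a function of $W=W_{s,t}$. The conditional mean is at least as good as a linear estimator, so
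\begin{align}
\E\big[\cov(S|Y,W)\,\big|\,W\big]&\preceq\cov\big(S-\bU\bPi^{1/2}Y\,\big|\,W\big)\nonumber\\
&=\bC_{SS}-\bU\bPi\bU^{\top}-\bXi\bPi\bU^{\top}-\bU\bPi\bXi^{\top}+\bU\bPi(\bC_{XX}-\bI)\bPi\bU^{\top}.
\end{align}
Apply $\E\,\tau(\bPibar\,\cdot)$ to both sides. By \eqref{eq:w3}, \eqref{eq:w2}, \eqref{eq:xi} and $\E\bC_{SS}\preceq\bI$,
\begin{equation}
\E\,\tau(\bPibar\bU\bPi\bU^{\top})\le\tau(\bPibar)-\tau(\bPibar^2)+O(\beta)=\tau(\bPi)-\tau(\bPi^2)+O(\beta). \label{eq:bob}
\end{equation}
On the other hand, $\|\bU\|\le1$ implies
\begin{align*}
\|\bPi\bU-\bU\bPi\|_2^2&\le2\tau(\bPi^2)-2\tau(\bPi\bU\bPi\bU^{\top})\\
&=2\tau(\bPi^2)-2\tau(\bPi\bU^{\top}\bU)+2\tau(\bPibar\bU\bPi\bU^{\top}).
\end{align*}
By \eqref{eq:bob}, the expectation of the right side is at most $2\,\E\,\tau(\bPi(\bI-\bU^{\top}\bU))+O(\beta)$. Since $\bPi\preceq\bI$, this proves \eqref{eq:comm}.

\subsubsection{Proof of \eqref{eq:leak}}
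The Markov chain $T\to S\to Z$ gives
\begin{equation}
I(S;T,Z)=\tfrac12\log\det(\bI+c\bA)+I(S;Z)-I(T;Z). \label{eq:split}
\end{equation}
Since $c\bB\prec\bI\preceq\bPi\bPibar^{-1}$, we may couple the noises so that $S\to X\to Y\to Z$ is a Markov chain, without changing $I(S;Y)$ or $I(S;Z)$. With $\bSigma=\cov(X)$,
\begin{align}
I(S;Z)&\ge I(S;Y)-I(X;Y|Z)\nonumber\\
&\overset{(a)}{\ge}\tfrac12\log\det\big(\bI+c\bB^{1/2}\bSigma\bB^{1/2}\big)-\tfrac12c^4d\nonumber\\
&\overset{(b)}{\ge}\tfrac12\log\det(\bI+c\bB)-O(c^3)d, \label{eq:sz}
\end{align}
where
\begin{enumerate}
\item[(a)] uses \eqref{eq:shannon}, and the fact that $I(X;Y|Z)$ is maximized for given $\bSigma$ by a Gaussian input, for which $I(X;Y)\le C_0$;
\item[(b)] uses $\|\bSigma-\bI\|_1\le6c^2$, which is \eqref{eq:w2} for constant $W$, and the fact that $\tau(\log(\bI+\bM))$ is $1$-Lipschitz in $\|\cdot\|_1$ on $\bM\succeq0$.
\end{enumerate}
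Substituting \eqref{eq:sz}, \eqref{eq:g1} and \eqref{eq:gbound} into \eqref{eq:split} gives \eqref{eq:leak}. Theorem \ref{thm1} is proved.

\section{Distortion-Equivocation Function of Vector Gaussian Secure Source-Channel Coding}\label{sec3}

\subsection{Problem Statement}

Consider the model \eqref{eq:model}, with one channel use per source symbol. The sequences $S^n$, $N_T^n$, $N_Y^n$, $N_Z^n$ are mutually independent. Each is i.i.d.\ zero-mean Gaussian, with positive definite covariance $\bK$, $\bK_T$, $\bK_Y$, $\bK_Z$, respectively. An instance
\[
\mathcal{I}=(p,\bK,\bK_T,\bK_Y,\bK_Z,P,D)
\]
is specified by rational numbers. A code of length $n$ consists of
\begin{itemize}
\item an encoder, possibly stochastic, that maps $S^n$ to $X^n$ with $\frac1n\sum_i\E|X_i|^2\le P$;
\item a decoder that maps $Y^n$ to $\hat S^n$ with $\frac1n\sum_i\E|S_i-\hat S_i|^2\le D$.
\end{itemize}
Define the minimum leakage rates
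\begin{equation}
L_n(\mathcal{I})=\inf_{\text{codes of length }n}\frac1nI(S^n;T^n,Z^n),\qquad L(\mathcal{I})=\inf_{n\ge1}L_n(\mathcal{I}).
\end{equation}
The optimal equivocation rate is $\frac12\log\det(2\pi e\bK)-L(\mathcal{I})$, so computing it is equivalent to computing $L(\mathcal{I})$. In the \emph{matrix version} of the problem, as in \cite{EU13,XC21}, the scalars $P$ and $D$ are replaced by matrices. They bound the time-averaged second moment matrices of $X_i$ and of $S_i-\hat S_i$ in the semi-definite order.

We call an instance \emph{admissible} if $\bK$ and $\bK_Y$ are diagonal, $\bK_Y\prec\bK_Z$, and some linear code of length one meets the power constraint with distortion strictly below the target.

\begin{theorem}\label{thm2}
Let $f$ be a computable function from the positive integers to the positive rationals with $f(p)/p\to0$, for example a constant.
\begin{enumerate}
\item No algorithm outputs, for every admissible instance $\mathcal{I}$ of every dimension $p$, a number within $f(p)$ of $L(\mathcal{I})$.
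\item No computable function $\bar n$ satisfies $\min_{n\le\bar n(\mathcal{I})}L_n(\mathcal{I})\le L(\mathcal{I})+f(p)$ for every admissible instance $\mathcal{I}$ of every dimension $p$.
\end{enumerate}
Both statements also hold for the matrix version.
\end{theorem}

\subsection{The Matrix Optimization Problem}

Let $m\ge2$. Let $\bF$ and $\bG$ be symmetric rational $2m\times2m$ matrices of operator norm at most $1$, whose $m$ diagonal blocks of size $2\times2$ vanish. Define
\begin{equation}
\omega_n(\bF,\bG)=\max_{\bU}\ \tau\big((\bF\otimes\bI_n)\,\bU\,(\bG\otimes\bI_n)\,\bU^{\top}\big),\qquad \omega(\bF,\bG)=\sup_n\omega_n(\bF,\bG), \label{eq:omega}
\end{equation}
where $\bU=\diag(\bU_1,\dots,\bU_m)$ and each $\bU_v$ is an orthogonal $2n\times2n$ matrix.

We need three simple properties. First, the objective is affine in each $\bU_v$ separately, and every contraction is a convex combination of orthogonal matrices. Hence the maximum does not change if we only require $\|\bU_v\|\le1$. Second, direct sums give $\omega_{kn}\ge\omega_n$, so $\sup_n\omega_{kn}=\omega$ for every $k$. Third, $\omega_n$ is the maximum of an explicit polynomial on a compact algebraic set, and can be computed to any precision. The supremum cannot, as is proved in Appendix \ref{appB}.

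\begin{proposition}\label{prop1}
No algorithm, given such a pair $(\bF,\bG)$ and a rational $\delta>0$, outputs a number within $\delta$ of $\omega(\bF,\bG)$.
\end{proposition}

We now build a coding problem from $(\bF,\bG)$. Choose distinct rationals $r_1,\dots,r_m\in[1/2,4/7]$, and put $\pi_v=(2r_v/(1+r_v^2))^2$. These numbers are distinct and lie in $[1/2,3/4]$, and both $\sqrt{\pi_v}$ and $\sqrt{1-\pi_v}$ are rational. Let $\Delta=\min_{u\ne v}|\pi_u-\pi_v|$. For rationals $0<\epsilon\le1/4$ and $0<c\le10^{-3}$ and an integer $k\ge1$, set $p=2mk$ and
\begin{equation}
\bPi=\diag(\pi_1\bI_2,\dots,\pi_m\bI_2)\otimes\bI_k,\qquad \bA=(\bI+\epsilon\bF)\otimes\bI_k,\qquad \bB=(\bI+\epsilon\bG)\otimes\bI_k.
\end{equation}
The instance is
\begin{align}
\bK&=\bPibar^{-1},& \bK_T&=c^{-1}\bPibar^{-1/2}\bA^{-1}\bPibar^{-1/2},& D&=(1+c^4/2)\,p,\nonumber\\
\bK_Y&=\bPibar,& \bK_Z&=c^{-1}\bPi^{1/2}\bB^{-1}\bPi^{1/2},& P&=\tr\bPi. \label{eq:inst}
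\end{align}
In the matrix version, the power and distortion matrices are $\bPi$ and $(1+c^4/2)\bI$. All data are rational, and $\bK_Z\succeq(4c)^{-1}\bI\succ\bK_Y$. The encoder $X=\bPi^{1/2}\bPibar^{1/2}S$ has input covariance $\bPi$ and error covariance $\bI$. Thus the instance is admissible.

\begin{proposition}\label{prop2}
There is an absolute constant $C$ with the following property. For either version of the instance \eqref{eq:inst} and every $n\ge1$,
\begin{equation}
\left|\frac{2}{c^2}\Big(L_0-\frac{L_n(\mathcal{I})}{p}\Big)-1-\epsilon^2\omega_{kn}\right|\le\frac{4\epsilon^4}{\Delta^2}+C\beta, \label{eq:sandwich}
\end{equation}
where $L_0$ is given by \eqref{eq:L0}.
\end{proposition}

\begin{IEEEproof}
Put $d=pn$ and identify $\mathbb{R}^d$ with $\mathbb{R}^{2m}\otimes\mathbb{R}^{kn}$. We keep the same symbols for matrices tensored with identities. Replace the source block by $\bPibar^{1/2}S^n$ and the input block by $\bPi^{-1/2}X^n$. After invertible linear maps of $T^n$ and $Z^n$, the model becomes \eqref{eq:norm}. Every code, in either version, satisfies \eqref{eq:con}.

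For any $\bU$ with $\|\bU\|\le1$, let $\zeta=1-\|\bU\|_2^2$. Since $\tau(\bF)=\tau(\bG)=0$,
\begin{equation}
\tau(\bA\bU\bB\bU^{\top})=1-\zeta-\epsilon\,\tau\big(\bF(\bI-\bU\bU^{\top})\big)-\epsilon\,\tau\big(\bG(\bI-\bU^{\top}\bU)\big)+\epsilon^2\tau(\bF\bU\bG\bU^{\top}). \label{eq:expand}
\end{equation}

\emph{Achievability.} Let $\bU$ attain $\omega_{kn}$. It is orthogonal and commutes with $\bPi$, and \eqref{eq:expand} equals $1+\epsilon^2\omega_{kn}$. The code in Remark \ref{rem1} meets the constraints of both versions. By \eqref{eq:ach1},
\[
L_n(\mathcal{I})/p\le L_0-\tfrac{c^2}{2}(1+\epsilon^2\omega_{kn})+O(c^3).
\]

\emph{Converse.} For any code, take the random matrix $\bU$ of Theorem \ref{thm1}. Let $\tilde{\bU}$ consist of its $m$ diagonal blocks, and let $\rho=\|\bU-\tilde{\bU}\|_2$. Then $\|\tilde{\bU}\|\le1$, so
\[
\tau(\bF\bU\bG\bU^{\top})\le\tau(\bF\tilde{\bU}\bG\tilde{\bU}^{\top})+2\rho\le\omega_{kn}+2\rho.
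\]
The $(u,v)$ block of $\bPi\bU-\bU\bPi$ is $\pi_u-\pi_v$ times that of $\bU$. Hence \eqref{eq:comm} gives $\Delta^2\E\rho^2\le2\E\zeta+O(\beta)$. Each of the two terms of order $\epsilon$ in \eqref{eq:expand} is at most $\zeta/4$. Therefore
\begin{align}
\E\,\tau(\bA\bU\bB\bU^{\top})&\le1+\epsilon^2\omega_{kn}+\E\big[2\epsilon^2\rho-\tfrac12\zeta\big]\nonumber\\
&\le1+\epsilon^2\omega_{kn}+\E\big[2\epsilon^2\rho-\tfrac14\Delta^2\rho^2\big]+O(\beta)\nonumber\\
&\le1+\epsilon^2\omega_{kn}+\frac{4\epsilon^4}{\Delta^2}+O(\beta). \label{eq:form}
\end{align}
Substituting this into \eqref{eq:leak} gives the other half of \eqref{eq:sandwich}.
\end{IEEEproof}

\begin{remark}
The proof applies to every $D\in[p,(1+c^4)p]$, and the value in \eqref{eq:inst} is interior to this interval. Theorem \ref{thm2} is therefore unaffected if a vanishing excess distortion is allowed.
\end{remark}

\subsection{Proof of Theorem \ref{thm2}}

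We may take $C$ to be an integer. Given $(\bF,\bG)$ and a rational $\delta>0$, choose $\epsilon$, then $c$, and then $k$ so that
\begin{equation}
\frac{4\epsilon^2}{\Delta^2}\le\delta,\qquad C\beta\le\epsilon^2\delta,\qquad \frac{f(p)}{p}\le\frac{c^2\epsilon^2\delta}{2}. \label{eq:choice}
\end{equation}
An algorithm can make these choices. In particular, the search for $k$ ends because $f(p)/p\to0$. Let $\mathcal{I}$ be the instance \eqref{eq:inst}, and define the computable decreasing function
\[
\Lambda(x)=\frac{1}{\epsilon^2}\left(\frac{2}{c^2}\Big(L_0-\frac xp\Big)-1\right).
\]
By Proposition \ref{prop2}, $|\Lambda(L_n(\mathcal{I}))-\omega_{kn}|\le2\delta$ for all $n$. Taking suprema over $n$ gives $|\Lambda(L(\mathcal{I}))-\omega|\le2\delta$. By \eqref{eq:choice}, changing $x$ by at most $f(p)$ changes $\Lambda(x)$ by at most $\delta$.

If an algorithm returned $\hat L$ within $f(p)$ of $L(\mathcal{I})$, then $\Lambda(\hat L)$ would be within $3\delta$ of $\omega$. If a computable function $\bar n$ as in the second statement existed, then
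\[
\omega-5\delta\le\max_{n\le\bar n(\mathcal{I})}\omega_{kn}\le\omega,
\]
and the middle term can be computed to any precision. Since $\delta$ is arbitrary, either conclusion contradicts Proposition \ref{prop1}. Theorem \ref{thm2} is proved.

\section{Distortion Tradeoff for Broadcasting a Vector Gaussian Source}\label{sec4}

\subsection{Problem Statement}

Remove the side information $T$, and let the receiver that observes $Z^n$ be a second legitimate decoder. Exact results for Gaussian source broadcasting are known for a bivariate source over a scalar channel \cite{TDS11} and in certain vector cases \cite{SCT15}.

The second decoder forms $\tilde S^n$ from $Z^n$, and its error is weighted by a rational matrix $\bOmega\succ0$. Let $D_{2,n}$ be the infimum of
\[
\frac1n\sum_{i=1}^n\E\big[(S_i-\tilde S_i)^{\top}\bOmega(S_i-\tilde S_i)\big]
\]
over codes of length $n$ that meet the power constraint $P$ and the distortion constraint $D$ of the first decoder. Put $D_2=\inf_nD_{2,n}$.

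\begin{theorem}\label{thm3}
Let $f$ be as in Theorem \ref{thm2}. No algorithm outputs a number within $f(p)$ of $D_2$ for every admissible instance of every dimension $p$ and every rational $\bOmega$ with $0\prec\bOmega\preceq\bI$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm3}}

Use the instance \eqref{eq:inst} with $\bOmega=\bPibar^{1/2}\bA\bPibar^{1/2}\preceq\bI$. In the normalized coordinates the weight is $\bA$, and $\tau(\bA)=1$. The achievable value \eqref{eq:ach2}, together with the bounds \eqref{eq:dist} and \eqref{eq:form}, gives
\begin{equation}
\left|\frac1c\Big(1-\frac{D_{2,n}}{p}\Big)-1-\epsilon^2\omega_{kn}\right|\le\frac{4\epsilon^4}{\Delta^2}+C\beta,
\end{equation}
after enlarging the absolute constant $C$ if necessary. With the choices \eqref{eq:choice}, an approximation of $D_2$ to within $f(p)$ would give $\omega$ to within $3\delta$. This contradicts Proposition \ref{prop1}.

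\section{Conclusion}

Vector Gaussian secure source coding and the MIMO wiretap channel each reduce to a finite matrix optimization. Their combination has no computable solution, even for a degraded eavesdropper. On the hard instances, jointly Gaussian linear codes are optimal up to the error in \eqref{eq:sandwich}. What fails is tensorization: the best linear code may need a block length that no algorithm can bound.

The hard instances have growing dimension, a weak eavesdropper, and a distortion close to the Shannon limit. We make no claim for a fixed dimension. In particular, we do not address the scalar problem with side information at both receivers that was left open in \cite{VPS14}. Nor do we exclude characterizations that cannot be evaluated, such as some with unbounded auxiliary alphabets.

\appendices

\section{Preliminaries on MMSE and Log-Determinants}\label{appA}

\begin{lemma}\label{lem:mmse}
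Let $(\xi,W)$ be jointly distributed with $\E|\xi|^2<\infty$, and let $N$ be an independent standard Gaussian vector. For $\bH\succeq0$, put $\xi_t=(t\bH)^{1/2}\xi+N$ and $\bC_t=\cov(\xi|\xi_t,W)$. Then
\begin{equation}
I(\xi;\xi_t|W)=\frac12\int_0^t\tr(\bH\,\E\bC_u)\,du,\qquad \E\bC_0-\E\bC_t=\int_0^t\E[\bC_u\bH\bC_u]\,du.
\end{equation}
\end{lemma}

The first identity is the I-MMSE relation \cite{GSV05}, and the second is the formula for the derivative of the MMSE matrix \cite{PP09}, both applied conditionally on $W$. In the integral form used here, the second is the It\^o isometry for the square-integrable martingale of posterior means, whose diffusion coefficient is $\bC_u\bH^{1/2}$; see also \cite{E20}.

\begin{lemma}\label{lem:logdet}
Let $\bR\succ-\bI$ be a random symmetric matrix, and let $0<\kappa\le\frac14$. If $\E\,\tau(\bR)\le\kappa$ and $\E\,\tau(\log(\bI+\bR))\ge-\kappa$, then $\E\|\bR\|_1\le3\sqrt\kappa$.
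\end{lemma}

\begin{IEEEproof}
For $|\theta|\le\frac12$, the maximum of $\theta x-x+\log(1+x)$ over $x>-1$ is $-\theta-\log(1-\theta)$, which is at most $\theta^2$. Taking $\theta=\pm\sqrt\kappa$ gives
\[
\sqrt\kappa\,|x|\le x-\log(1+x)+\kappa.
\]
Average this over the eigenvalues of $\bR$ and take expectations.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop1}}\label{appB}

Consider a finite two-player game in which both players have question set $\mathcal{Q}$ and answer set $\mathcal{A}$. Call $(x,y,a,b)$ \emph{losing} if the question pair $(x,y)$ has positive probability and the answers $(a,b)$ are rejected.

\begin{lemma}[\cite{JNVWY20,PSSTW16}]\label{lem:mip}
There is an algorithm that maps a Turing machine $\mathcal{M}$ to such a game, with the following properties.
\begin{enumerate}
\item If $\mathcal{M}$ halts on the empty input, there are $n$ and orthogonal projections $\bP_{xa}$ on $\mathbb{C}^n$ such that $\sum_a\bP_{xa}=\bI$ for every $x$, and $\bP_{xa}\bP_{yb}=0$ for every losing tuple.
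\item Otherwise, every finite-dimensional entangled strategy wins with probability at most $1/2$.
\end{enumerate}
\end{lemma}

This is the main theorem of \cite[Secs.~1.2 and 12.2]{JNVWY20}, where the perfect strategy in the halting case is finite-dimensional and synchronous. By \cite{PSSTW16}, such a strategy is given by projections and a tracial state on a finite-dimensional $C^*$-algebra. Restricting to a matrix summand on which the trace is nonzero gives the form above.

\subsubsection{A system of linear equations}
Let $\bJ=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)\otimes\bI_n$. Identify $\mathbb{R}^{2n}$ with $\mathbb{C}^n$ so that $\bJ$ is multiplication by the imaginary unit. The unknowns are orthogonal $2n\times2n$ matrices $\bU_0$, $\bU_{xa}$, $\bU'_{xa}$, and $\bU_q$ for each losing tuple $q=(x,y,a,b)$. The equations are
\begin{align}
\bU_0\bJ-\bJ\bU_0=0,\qquad \bU_{xa}\bJ-\bJ\bU_{xa}&=0, \label{eq:e1}\\
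3\bU_0+4\bJ\bU_{xa}-5\bU'_{xa}&=0, \label{eq:e2}\\
\textstyle\sum_a\bU_{xa}-(|\mathcal{A}|-2)\bU_0&=0, \label{eq:e3}\\
\bU_{xa}+\bU_{yb}-\bU_0-\bU_q&=0. \label{eq:e4}
\end{align}
If $\mathcal{M}$ halts, an exact solution is
\[
\bU_0=\bI,\quad \bU_{xa}=\bI-2\bP_{xa},\quad \bU'_{xa}=\tfrac15(3\bI+4\bJ\bU_{xa}),\quad \bU_q=\bI-2(\bP_{xa}+\bP_{yb}).
\]
All these matrices are unitary on $\mathbb{C}^n$, and hence orthogonal on $\mathbb{R}^{2n}$.

\subsubsection{Approximate solutions}
Conversely, suppose that along a sequence of assignments, with $n$ allowed to vary, all left sides tend to $0$ in $\|\cdot\|_2$. We show that $\mathcal{M}$ halts. Write $\approx$ for a difference that tends to $0$ in this norm. All matrices below have bounded operator norm, so $\approx$ is preserved by products.

Let $\bH=\bU_0^{\top}\bU_{xa}$. By \eqref{eq:e1}, $\bH\bJ\approx\bJ\bH$, and likewise $\bH^{\top}\bJ\approx\bJ\bH^{\top}$. By \eqref{eq:e1} and \eqref{eq:e2},
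\[
25\bI\approx(3\bI+4\bJ\bH)^{\top}(3\bI+4\bJ\bH)=25\bI+12(\bJ\bH-\bH^{\top}\bJ).
\]
Hence $\bH\approx\bH^{\top}$. The average $\bH'$ of $\bH$, $\bH^{\top}$, $\bJ\bH\bJ^{\top}$ and $\bJ\bH^{\top}\bJ^{\top}$ is a Hermitian contraction on $\mathbb{C}^n$, with $\bH'\approx\bH$ and $(\bH')^2\approx\bI$. Let $\bP_{xa}$ be its spectral projection on the negative eigenvalues. Then $\bU_0^{\top}\bU_{xa}\approx\bI-2\bP_{xa}$.

Equation \eqref{eq:e3} now gives $\bSigma_x\triangleq\sum_a\bP_{xa}\approx\bI$. For a losing tuple, \eqref{eq:e4} shows that $\bI-2(\bP_{xa}+\bP_{yb})$ is close to an orthogonal matrix. Since
\[
\|\bI-2(\bP_{xa}+\bP_{yb})\|_2^2=1+8\,\tau(\bP_{xa}\bP_{yb}),
\]
we obtain $\tau(\bP_{xa}\bP_{yb})\to0$.

Using functional calculus, put
\[
\bM_{xa}=\max(\bSigma_x,\bI)^{-1/2}\,\bP_{xa}\,\max(\bSigma_x,\bI)^{-1/2}.
\]
Then $\sum_a\bM_{xa}=\min(\bSigma_x,\bI)$. For each $x$, add the remainder $\bI-\min(\bSigma_x,\bI)\approx0$ to one answer. This yields valid measurements with $\bM_{xa}\approx\bP_{xa}$. Let the players apply $\bM_{xa}$ and the complex conjugate of $\bM_{yb}$ to a maximally entangled state. They answer $(a,b)$ with probability $\tau(\bM_{xa}\bM_{yb})$, so their winning probability tends to $1$. By Lemma \ref{lem:mip}, $\mathcal{M}$ halts.

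\subsubsection{From equations to a pair $(\bF,\bG)$}
Replace each occurrence of an unknown in \eqref{eq:e1}--\eqref{eq:e4} by a new unknown, and add an equation stating that the new unknown equals the old one. This preserves both exact and approximate solvability. Number the unknowns $1,\dots,m$. Each equation now has the form
\[
\sum_i\alpha_i\bL_i\bU_{v_i}\bR_i=0,
\]
with integers $\alpha_i$, matrices $\bL_i,\bR_i\in\{\bI,\bJ\}$, and distinct indices $v_i$. Moreover, two unknowns occur together in at most one equation. The squared norm of the left side is
\begin{equation}
\sum_i\alpha_i^2+\sum_{i\ne j}\alpha_i\alpha_j\,\tau\big(\bL_i^{\top}\bL_j\,\bU_{v_j}\,\bR_j\bR_i^{\top}\,\bU_{v_i}^{\top}\big). \label{eq:sq}
\end{equation}
For each equation and each $i\ne j$, define the $2\times2$ blocks
\[
\bF_{v_iv_j}=-\theta\,\alpha_i\alpha_j\bL_i^{\top}\bL_j,\qquad \bG_{v_iv_j}=\theta\,\bR_i\bR_j^{\top},
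\]
where the factor $\bI_n$ is omitted. Set all other blocks to zero. The matrices $\bF$ and $\bG$ are well defined and symmetric, and their diagonal blocks vanish. Choose the rational $\theta>0$ so that all their absolute row sums, and hence their norms, are at most $1$.

By \eqref{eq:sq}, the objective in \eqref{eq:omega} equals
\[
\omega^*-\frac{\theta^2}{m}\sum_{\text{equations}}\Big\|\sum_i\alpha_i\bL_i\bU_{v_i}\bR_i\Big\|_2^2,
\qquad\text{where}\quad \omega^*=\frac{\theta^2}{m}\sum_{\text{equations}}\sum_i\alpha_i^2.
\]
Thus $\omega(\bF,\bG)=\omega^*$ if $\mathcal{M}$ halts, and $\omega(\bF,\bG)<\omega^*$ otherwise. The rational number $\omega^*$ and the pair $(\bF,\bG)$ are computable from $\mathcal{M}$.

Suppose that $\omega$ could be computed to any precision. We could then run $\mathcal{M}$ and, in parallel, refine the approximation of $\omega$ until it certifies $\omega<\omega^*$. Exactly one of the two processes would stop, which would decide the halting problem. This contradiction proves Proposition \ref{prop1}.

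\end{document}
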